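# Semicontinuity of parametric lexicographic quasiequilibrium problems of evolutionary type: exact criteria and their complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lexicographic quasiequilibrium problems with the two criteria $\langle F(x),y-x\rangle$ and $\langle DF(x)(y-x),y-x\rangle$, posed on a simplex that is translated by a function of the decision variable and the parameter. We ask when the solution map is semicontinuous along every $C^1$ perturbation of the data. Upper semicontinuity and closedness have a simple characterization, which is coNP-complete for affine data. At a nondegenerate solution, lower semicontinuity is characterized by a finite game with alternating moves, and deciding it is PSPACE-complete for affine data. If the unperturbed simplex does not move, and $F$ is affine or the solution is strict, then the game reduces to one round and no nondegeneracy is needed. This gives a necessary and sufficient condition for an evolutionarily stable strategy of a matrix game to be essential in the sense of Selten. We prove that deciding this property is $\Pi_3^p$-complete.

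**Keywords:** lexicographic quasiequilibrium problem; upper and lower semicontinuity; closedness; essential evolutionarily stable strategy; computational complexity

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] gives a common form to optimization problems, variational inequalities and games. Its lexicographic version was developed by Bianchi, Konnov and Pini [2, 3]. Because the lexicographic cone is not closed, limits of solutions need not be solutions, and solutions may disappear under arbitrarily small perturbations.

Anh, Duy and Khanh [4] gave sufficient conditions for continuity properties of the solution map. Wangkeeree, Bantaojai and Yimmuang [5] treated constraints that depend on the decision variable. Their upper semicontinuity theorem assumes that the set of ties in the first criterion is lower semicontinuous. Their proof of lower semicontinuity uses a solution at which the first criterion has no ties. These results leave open what happens when a perturbation breaks ties.

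The best known lexicographic equilibrium condition is the evolutionary stability of Maynard Smith and Price [6]. Selten [7] called an evolutionarily stable strategy (ESS) *essential* if every nearby game has a nearby ESS. He proved that an ESS is essential if all its pure best replies belong to its support; see also [8, Chapter 9]. We know of no necessary and sufficient condition. Recognizing an ESS is coNP-complete [9, 10], and Conitzer [11] proved that deciding whether one exists is $\Sigma_2^p$-complete. Games with more players are studied in [12]. These complexity results do not concern persistence under perturbation.

This paper determines when the solution map is semicontinuous for a class of quasiequilibrium problems that contains Maynard Smith's problem. The constraint set is a translate $\Delta+c(x,\lambda)$ of a simplex. The main results are the following.

1. At a nondegenerate solution, lower semicontinuity along all $C^1$ perturbations is equivalent to a finite recursive condition (Theorem 4.5). For affine data it is PSPACE-complete (Theorem 5.1). Hence no equivalent condition can be tested within the polynomial hierarchy unless that hierarchy collapses.
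2. Suppose that the unperturbed constraint set is fixed, and that $F$ is affine or the solution is strict. Then the recursion reduces to one step, with no nondegeneracy assumption (Theorem 4.7). In particular, an ESS that survives the addition of a small constant to the payoff of each strategy survives every small $C^1$ perturbation of the payoffs and the constraints.
3. Deciding whether an ESS of a matrix game is essential is $\Pi_3^p$-complete (Theorem 5.5).

Linearization is a classical tool for variational inequalities with one criterion [13, 14]. Solvability of the linearized problem for every right-hand side is in general not stable under changes of the matrix, since the Q-matrices do not form an open set [15]. Theorem 4.7 shows that its evolutionary counterpart is stable. The proof uses the uniqueness argument of Bishop and Cannings [16]. We encode cliques by the Motzkin–Straus theorem [17], as in [9–11], and Lemma 5.3 follows Conitzer's idea of letting a strategy select a subgraph.

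Section 2 introduces the problem and its local form. Section 3 treats upper semicontinuity and closedness. Section 4 contains the criteria for lower semicontinuity, and Section 5 determines their complexity.

## 2 Preliminaries

Let $\Delta=\{x\in\mathbb R^m_+:\sum_i x_i\le1\}$ and let $\Lambda$ be a metric space. Let $F,c:\mathbb R^m\times\Lambda\to\mathbb R^m$ be jointly continuous, together with their derivatives $DF,Dc$ in $x$. Put $K(x,\lambda)=\Delta+c(x,\lambda)$ and

$$f(x,y,\lambda)=(f_1,f_2)=\bigl(\langle F(x,\lambda),y-x\rangle,\ \langle DF(x,\lambda)(y-x),y-x\rangle\bigr).$$

We assume that the sets $\{x:x\in K(x,\lambda)\}$ lie in a common bounded set. Write $(s,t)\ge_L0$ if $s>0$, or if $s=0$ and $t\ge0$. We consider the problem

$$(\mathrm{LQEP}_\lambda)\qquad\text{find }x\in K(x,\lambda)\text{ such that }f(x,y,\lambda)\ge_L0\text{ for all }y\in K(x,\lambda).$$

Its solution set, which may be empty, is $S(\lambda)$. A solution is *strict* if $f(x,y,\lambda)\ne0$ for all $y\in K(x,\lambda)\setminus\{x\}$. The set of strict solutions is $S^+(\lambda)$.

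**Remark 2.1** Consider a symmetric two-player game with bilinear payoff $u$ and pure strategies $0,\dots,m$. Identify its mixed strategies with $\Delta$, and put $c=0$ and $F_i(x)=u(0,x)-u(i,x)$. Then

$$f_1=u(x,x)-u(y,x),\qquad f_1+f_2=u(x,y)-u(y,y).$$

So $S$ is the set of neutrally stable strategies and $S^+$ is the set of ESSs. The map $u\mapsto F$ is linear and onto the space of affine maps. Hence small changes of the game correspond to small affine changes of $F$.

**Definition 2.2** Fix data $(\bar F,\bar c)$. A *family* is any $(\Lambda,F,c)$ as above with a point $\bar\lambda$ at which the data are $(\bar F,\bar c)$.

- (i) $S$ is *closed* at $\bar\lambda$ if $\lambda_k\to\bar\lambda$, $x_k\in S(\lambda_k)$ and $x_k\to x$ imply $x\in S(\bar\lambda)$.
- (ii) $S$ is *upper semicontinuous* (usc) at $\bar\lambda$ if every open set containing $S(\bar\lambda)$ contains $S(\lambda)$ for $\lambda$ near $\bar\lambda$.
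- (iii) A solution $\bar x\in S(\bar\lambda)$ is *essential* if, in every family, $\operatorname{dist}(\bar x,S(\lambda))\to0$ as $\lambda\to\bar\lambda$.

Thus $S$ is lower semicontinuous (lsc) at $\bar\lambda$ in every family exactly when all solutions are essential.

We next describe the problem locally. For a matrix $M$, let $M_T$ be its principal submatrix on the index set $T$. Definiteness always refers to the quadratic form, and the empty matrix is positive definite and nonsingular. We write $\mathrm{Id}$ for the identity and $J$ for the all-ones matrix.

A *position* is a pair $(A,B)$ of disjoint index sets. Its cone is $C(A,B)=\mathbb R^A\times\mathbb R^B_+$, with all other coordinates zero. The position is *weak* for a matrix $R$ if $\langle Rd,d\rangle\ge0$ on $C(A,B)$. It is *strict* for $R$ if this inequality is strict for $d\ne0$.

Let $G$ be a vector field on $\mathbb R^{A\cup B}$. A point $z\in C(A,B)$ is an *equilibrium* of $G$ if

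$$G_i(z)=0\quad(i\in A),\qquad G_i(z)\ge0,\quad z_iG_i(z)=0\quad(i\in B).$$

The *position of $z$* is $(A',B')$, where

$$A'=A\cup\{i\in B:z_i>0\},\qquad B'=\{i\in B:z_i=G_i(z)=0\}.$$

The indices in $B'$ are *tied*. On $C(A,B)$, matrices are understood to be restricted to $A\cup B$.

Let $\bar x\in S(\bar\lambda)$, and suppose that $\mathrm{Id}-D\bar c(\bar x)$ is invertible. Put $\bar z=\bar x-\bar c(\bar x)$. An affine change of variables that permutes the vertices of $\Delta$ preserves $f$ when $F$ is transformed as a covector. So we may assume $\sum_i\bar z_i<1$. Define

$$A_0=\{i:\bar z_i>0\},\qquad B_0=\{i\notin A_0:\bar F_i(\bar x)=0\},\qquad I=A_0\cup B_0,$$

$$R=D\bar F(\bar x)_I,\qquad M=\bigl(D\bar F(\bar x)(\mathrm{Id}-D\bar c(\bar x))^{-1}\bigr)_I.$$

For $\lambda$ near $\bar\lambda$, the map $z=x-c(x,\lambda)-\bar z$ is a local $C^1$ coordinate near $\bar x$. For $i\notin I$ we have $F_i>0$ nearby, so $z_i=0$ at all nearby solutions. Let $G_\lambda(z)$, for small $z\in\mathbb R^I$, consist of the components $F_i$, $i\in I$, in this coordinate. Then $G_\lambda\to G_{\bar\lambda}$ in $C^1$ near $0$, with $G_{\bar\lambda}(0)=0$ and $DG_{\bar\lambda}(0)=M$.

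At an equilibrium with position $(A',B')$, the feasible directions on which $f_1$ vanishes form the cone $C(A',B')$. This gives the following description.

> **(L)** For $\lambda$ near $\bar\lambda$, the solutions (strict solutions) $x$ near $\bar x$ correspond to the small equilibria of $G_\lambda$ in $C(A_0,B_0)$ whose position is weak (strict) for $DF(x,\lambda)$.

All positions below satisfy $A_0\subseteq A$ and $A\cup B\subseteq I$. "Weak" and "strict" refer to $R$ unless another matrix is named. A set $T$ with $A_0\subseteq T\subseteq I$ is *flat* for $R$ if $R_T$ is positive semidefinite but not positive definite.

**Lemma 2.3** *Assume that $R$ has no flat set.*

- *(i) Every weak position is strict. For all $R'$ near $R$, a position is weak for $R'$ if and only if it is strict for $R$.*
- *(ii) Let $R$ be symmetric and $(A_0,B_0)$ strict. For every $q$, the function $\frac12\langle Rz,z\rangle+\langle q,z\rangle$ attains its minimum on $C(A_0,B_0)$. Each minimizer is an equilibrium of $Rz+q$ with strict position.*

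*Proof* (i) Let $(A,B)$ be weak, and let $d\ne0$ in its cone satisfy $\langle Rd,d\rangle=0$. Put $T=A\cup\operatorname{supp}d$. Then $d$ is a local minimizer of the form on $\mathbb R^T$, so $T$ is flat, a contradiction. The second assertion follows because being strict and not being weak are open conditions.

(ii) The function is coercive on the cone. The first- and second-order necessary conditions say that a minimizer is an equilibrium with weak position. Now apply (i). □

The Motzkin–Straus theorem [17] concerns a graph with adjacency matrix $E$ and clique number $\omega$. It states that the minimum of $\langle(J-E)y,y\rangle$ over probability vectors is $1/\omega$.

**Lemma 2.4** *Let $k\ge2$ and $N=\mathrm{Id}+(4k-2)(J-E)-4J$. If the graph has no $k$-clique, then $\langle Ny,y\rangle>0$ for all nonzero $y\ge0$. Otherwise $\langle Ny,y\rangle<0$ for some $y\ge0$.*

*Proof* In the first case, the form is at least $(4k-2)/(k-1)-4>0$ on probability vectors. In the second case, the uniform vector on a $k$-clique gives $-1/k$. □

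In complexity statements all inputs are rational, and $\mathrm{Id}-D\bar c$ is invertible. We use three known facts.

- **(F1)** A solvable finite system of homogeneous linear equations and strict inequalities has a rational solution whose size is polynomial in the dimension and the largest size of a single constraint [18, Chapter 10].
- **(F2)** If a quadratic function is nonpositive somewhere on a polyhedron, it is so at a rational point of polynomial size [19]. Hence weakness and strictness of a position are in coNP.
- **(F3)** Truth of $\forall b_1\exists a_1\cdots\forall b_n\exists a_n\,\varphi$, with $\varphi$ in conjunctive normal form, is PSPACE-complete. Truth of $\forall b\,\exists a\,\forall\xi\,\neg\varphi(b,a,\xi)$, with Boolean vectors $b,a,\xi$ and $\varphi$ in that form, is $\Pi_3^p$-complete [20]. Alternating polynomial time equals PSPACE [21].

## 3 The upper semicontinuity and closedness of $S$

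For $x\in K(x,\bar\lambda)$, let $L(x)$ be the direction space of the smallest face of $K(x,\bar\lambda)$ containing $x$. Let $O$ be the set of those $x$ for which $f_1(x,\cdot,\bar\lambda)\ge0$ on $K(x,\bar\lambda)$ and $D\bar F(x)$ is positive semidefinite on $L(x)$.

**Theorem 3.1** *The following are equivalent:*

- *(a) $S$ is closed at $\bar\lambda$ in every family;*
- *(b) $S$ is usc at $\bar\lambda$ in every family;*
- *(c) $S(\bar\lambda)=O$.*

*Proof* Let $\lambda_k\to\bar\lambda$, $x_k\in S(\lambda_k)$ and $x_k\to x$. Feasibility and the inequality $f_1\ge0$ pass to the limit. If $d\in L(x)$, then $d$ and $-d$ are feasible directions at $x_k$ for large $k$. So $f_1$ vanishes along $d$, and $\langle DF(x_k,\lambda_k)d,d\rangle\ge0$. Hence $x\in O$. This proves $S(\bar\lambda)\subseteq O$ and (c)⇒(a). Since the solutions lie in a bounded set, it also proves (c)⇒(b).

Now let $x\in O\setminus S(\bar\lambda)$. Choose $\nu$ such that $\langle\nu,y-x\rangle\ge0$ on $K(x,\bar\lambda)$, with equality exactly on the smallest face containing $x$. Then $x$ is a solution for $(\bar F+\lambda\nu,\bar c)$ for every $\lambda>0$. In this family, $S$ is neither closed nor usc at $0$. □

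**Corollary 3.2** *For affine data, deciding these conditions is coNP-complete. It is coNP-hard already for matrix games.*

*Proof* To certify $x\in O\setminus S(\bar\lambda)$, guess the face of $\Delta$ whose relative interior contains $x-\bar c(x)$, the vertices that minimize $\langle\bar F(x),\cdot\rangle$, and a violating direction as in (F2). Linear programming checks that a point $x$ of this type exists. Semidefiniteness on $L(x)$ is checked in polynomial time.

For hardness take $\bar c=0$ and $\bar F(x)=Nx$, with $N$ from Lemma 2.4. If there is no $k$-clique, then $f_1(x,0)<0$ for $x\ne0$, and $O=S(\bar\lambda)=\{0\}$. Otherwise $0\in O\setminus S(\bar\lambda)$. □

## 4 The lower semicontinuity of $S$

We keep the notation introduced before (L). The next definition describes a game. One player chooses a perturbation, the other chooses an equilibrium, and play continues with the indices that remain tied.

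**Definition 4.1** A position $(A,B)$ is *safe* if

- (i) it is strict and $M_A$ is nonsingular;
- (ii) for every $q\in\mathbb R^{A\cup B}$ with $q_A=0$ and $q_B\ne0$, the field $Mz+q$ has an equilibrium in $C(A,B)$ with safe position.

This is a recursion on $|B|$. Indeed, if an equilibrium in (ii) had $B'=B$, then $z_B=0$ and $M_Az_A=0$. This would give $z=0$ and $q_B=0$.

**Lemma 4.2** *Let $(A,B)$ be safe. Let $G_k\to G$ in $C^1$ near $0\in\mathbb R^{A\cup B}$, where $G(0)=0$ and $DG(0)=M_{A\cup B}$. Then, for large $k$, the field $G_k$ has an equilibrium $z_k\in C(A,B)$ with strict position, and $z_k\to0$.*

*Proof* We use induction on $|B|$. The hypothesis passes to subsequences, so it suffices to find $z_k$ along a subsequence.

By the inverse function theorem, there are $a_k\in\mathbb R^A\times\{0\}$ with $a_k\to0$ and $G_k(a_k)_A=0$. If $G_k(a_k)=0$ for infinitely many $k$, take $z_k=a_k$. This covers the case $B=\emptyset$.

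Otherwise put $t_k=|G_k(a_k)|$, so that $t_k\to0$. Along a subsequence, the fields

$$\tilde G_k(z)=t_k^{-1}G_k(a_k+t_kz)$$

converge in $C^1$ on bounded sets to $Mz+q$, where $q_A=0$ and $|q|=1$. Let $z^*$ be an equilibrium of the limit with safe position $(A',B')$. Apply the induction hypothesis to $h\mapsto\tilde G_k(z^*+h)_{A'\cup B'}$ on $C(A',B')$. It gives equilibria $h_k\to0$ with strict positions.

For large $k$, the coordinates of $z^*+h_k$ in $A'\setminus A$ are positive, and so are the components of $\tilde G_k(z^*+h_k)$ outside $A'\cup B'$. Hence $z_k=a_k+t_k(z^*+h_k)$ is an equilibrium of $G_k$ with the same position as $h_k$. □

**Lemma 4.3** *Assume that $M_T$ is nonsingular whenever $A_0\subseteq T\subseteq I$, and let $(A,B)$ be unsafe. Then there are smooth fields $H_k$ on $\mathbb R^{A\cup B}$, tending to zero uniformly with their first derivatives, such that $Mz+H_k(z)$ has no equilibrium in $C(A,B)$ with strict position.*

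*Proof* We use induction on $|B|$. If $(A,B)$ is not strict, take $H_k=0$, since the only equilibrium of $Mz$ is $0$.

Otherwise there is a $q$ for which every equilibrium of $Mz+q$ has an unsafe position with fewer tied indices. By nonsingularity there are finitely many equilibria $z^j$, with positions $(A^j,B^j)$. The induction hypothesis gives fields $H_k^j$ on $\mathbb R^{A^j\cup B^j}$. Extend them to $\mathbb R^{A\cup B}$ by projecting the argument and adding zero components. Choose smooth functions $\chi_j$ with disjoint compact supports and $\chi_j=1$ near $z^j$. Put

$$\tilde H_k(z)=q+\sum_j\chi_j(z)H_k^j(z-z^j).$$

Suppose that $Mz+\tilde H_k(z)$ has an equilibrium $z_k$ with strict position for infinitely many $k$. By nonsingularity the $z_k$ are bounded, so a subsequence converges to some $z^j$. For large $k$ in this subsequence, $z_k$ vanishes outside $A^j\cup B^j$ and is positive on $A^j\setminus A$. Then $z_k-z^j$ is an equilibrium of $Mh+H_k^j(h)$ in $C(A^j,B^j)$ with the same position, a contradiction.

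Discard finitely many $k$ and put $H_k(z)=k^{-1}\tilde H_k(kz)$. This rescaling preserves the positions of equilibria. □

The next lemma transfers such perturbations to the original problem.

**Lemma 4.4** *Assume that $0$ is the only equilibrium of $Mz$ in $C(A_0,B_0)$. Let $H_k\to0$ in $C^1$ on bounded subsets of $\mathbb R^I$. Then there are a family $(F_k,\bar c)\to(\bar F,\bar c)$, with local fields $G_k$, and a ball $U$ about $0$ with the following property. For large $k$, we have $G_k(z)=Mz+H_k(z)$ near every equilibrium of $G_k$ in $U$.*

*Proof* By homogeneity and compactness, there is $\kappa>0$ such that every equilibrium of $Mz+q$ satisfies $|z|\le\kappa|q|$. Let $G=G_{\bar\lambda}$, and choose $U$ so that $|G(z)-Mz|\le|z|/(4\kappa)$ on $U$. Choose $\rho_k\to0^+$ with $|H_k(0)|/\rho_k\to0$, and a smooth compactly supported $\chi:\mathbb R^I\to[0,1]$ equal to $1$ near $0$. The fields

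$$P_k(z)=\chi(z/\rho_k)\bigl(Mz-G(z)\bigr)+H_k(z)$$

tend to zero in $C^1$ on bounded sets. Put $F_k(x)=\bar F(x)+P_k((x-\bar c(x)-\bar z)_I)$. This is a family over $\{0\}\cup\{1/k\}$, and $G_k=G+P_k$.

For large $k$, an equilibrium $z\in U$ of $G_k$ satisfies

$$|z|\le\kappa|G_k(z)-Mz|\le\tfrac12|z|+\kappa|H_k(0)|.$$

Hence $|z|=o(\rho_k)$, and $\chi(\cdot/\rho_k)=1$ near $z$. □

**Theorem 4.5** *Let $\bar x$ be a solution, and consider the conditions*

- *(i) $\mathrm{Id}-D\bar c(\bar x)$ is invertible;*
- *(ii) $M_T$ is nonsingular whenever $A_0\subseteq T\subseteq I$;*
- *(iii) $R$ has no flat set.*

*If (i) holds and $(A_0,B_0)$ is safe, then $\operatorname{dist}(\bar x,S^+(\lambda))\to0$ in every family. If (i)–(iii) hold, then $\bar x$ is essential if and only if $(A_0,B_0)$ is safe.*

We call a solution satisfying (i)–(iii) *nondegenerate*.

*Proof* A position that is strict for $R$ is strict for all nearby matrices, and there are finitely many positions. So the first assertion follows from Lemma 4.2 and (L).

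Suppose that (i)–(iii) hold and $(A_0,B_0)$ is unsafe. Lemmas 4.3 and 4.4 give a family in which, for large $k$, the field $G_k$ has no equilibrium in $U$ with strict position. By Lemma 2.3(i) and (L), these problems have no solution in a fixed neighborhood of $\bar x$. □

For the rest of this section let $\bar c=0$, so that $M=R$. The perturbed constraints may still depend on $x$.

**Lemma 4.6** *Let $M'$ be any matrix on $I$, let $A_0\subseteq T\subseteq I$, and fix $q_T$. Put $q_i=\rho$ for $i\in I\setminus T$, with $\rho$ sufficiently large. Let $z$ be an equilibrium of $M'z+q$ in $C(A_0,B_0)$ with position $(A',B')$. If $M'_{A'}$ is positive definite, then $A'\cup B'\subseteq T$.*

*Proof* We have $\langle M'z,z\rangle=-\langle q,z\rangle\le|q_T||z|$. There are finitely many sets $A'$, so $z$ is bounded independently of $\rho$. For large $\rho$ it follows that $(M'z+q)_i>0$ outside $T$. □

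**Theorem 4.7** *Let $\bar c=0$ and let $\bar x$ be a solution. Assume that $\bar F$ is affine or that $\bar x$ is strict. The following are equivalent:*

- *(a) $\bar x$ is essential;*
- *(b) $\operatorname{dist}(\bar x,S^+(\lambda))\to0$ as $\lambda\to\bar\lambda$ in every family;*
- *(c) for every $q\in\mathbb R^I$, the field $Mz+q$ has an equilibrium in $C(A_0,B_0)$ with strict position.*

*If $\bar F$ is affine, they are also equivalent to each of the following, in which $c=0$:*

- *(d) $\operatorname{dist}(\bar x,S)\to0$ as $F\to\bar F$ through affine maps;*
- *(e) $\operatorname{dist}(\bar x,S^+)\to0$ for $F=\bar F+q$ as the constant vector $q$ tends to $0$.*

*Proof* (c)⇒(b). An equilibrium $z$ of $Mz$ satisfies $\langle Mz,z\rangle=0$ and lies in the cone of its own position. So (c) with $q=0$ shows that $(A_0,B_0)$ is strict. By Theorem 4.5, it suffices to prove that every strict position $(A,B)$ is safe. Since $M_A$ is positive definite, this follows by induction on $|B|$ from the following claim.

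*Claim.* If $(A,B)$ is strict, then for every $q'$ the field $Mh+q'$ has an equilibrium in $C(A,B)$ with strict position.

Let $z^\circ$ be the indicator vector of $A\setminus A_0$, and let $t>0$ be small. On $T=A\cup B$ put $q=-Mz^\circ+tq'$, and extend $q$ as in Lemma 4.6. By (c) and that lemma, there is an equilibrium $z$ with a strict position contained in $T$. Then $h=z-z^\circ\in C(A,B)$, and

$$\langle Mh+tq',h\rangle=\langle Mz+q,z-z^\circ\rangle=-\langle Mz+q,z^\circ\rangle\le0.$$

Strictness of $(A,B)$ gives $|h|=O(t)$. Thus $z$ is positive on $A\setminus A_0$ for small $t$. It follows that $h/t$ is an equilibrium of the field in the claim, with the same position as $z$.

The implication (b)⇒(a) is clear. In the affine case, so are (a)⇒(d) and (b)⇒(e), while (e)⇒(c) follows from (L) and homogeneity. It remains to show that the failure of (c) implies the failure of (a), and of (d) in the affine case. We first prove that if (c) fails or $M$ has a flat set, then the following holds.

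> **(∗)** Arbitrarily near $M$ there is a matrix $M'$ such that, for some $q$, no equilibrium of $M'z+q$ has a position that is weak for $M'$.

If (c) fails and $M$ has no flat set, take $M'=M$ and use Lemma 2.3(i).

Now let $T$ be flat. Matrices without flat sets are dense, and we choose $M'$ among them, subject to open conditions given below. Every weak position $(A',B')$ for $M'$ then has $M'_{A'}$ positive definite. By Lemma 4.6, it suffices to choose $q_T$ and to exclude equilibria supported in $T$.

If $|T|=1$, then $M_T=0$. Take $M'_T<0$ and $q_T=-1$. An equilibrium supported in $T$ is nonzero, so $A'=T$ and its position is not weak.

Let $|T|\ge2$. The symmetric part of $M_T$ is the Gram matrix of $|T|$ vectors in $\mathbb R^{|T|-1}$. Replace any zero vectors by short nonzero ones, and keep the skew part. This gives a matrix $Y$ near $M_T$ that is positive semidefinite, has positive diagonal, and satisfies $\langle Yv,v\rangle=0$ for some $v\ne0$.

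Suppose that $DY$ were positive semidefinite for all diagonal $D$ near $\mathrm{Id}$. The linear function $D\mapsto\langle DYv,v\rangle$ would have a local minimum $0$ at $\mathrm{Id}$, so it would vanish identically. Thus $v_i(Yv)_i=0$ for all $i$. Semidefiniteness would also give $(DY+Y^{\top}D)v=0$ for $D$ near $\mathrm{Id}$, and hence for all diagonal $D$. Taking $D=e_ie_i^{\top}$ gives $(Yv)_i+Y_{ii}v_i=0$. Multiplying by $v_i$ gives $v_i=0$ for every $i$, a contradiction.

So there is a positive diagonal $D$ near $\mathrm{Id}$ such that $DY$ is not positive semidefinite. Choose $M'$ near $M$ with $M'_T$ close to $D(Y+\varepsilon\,\mathrm{Id})$, where $\varepsilon>0$ is small. Then $D^{-1}M'_T$ is positive definite, while $M'_T$ is not positive semidefinite. Put $q_T=-M'_T\mathbf 1$. Multiplying the field on $\mathbb R^T$ by $D^{-1}$ preserves its equilibria and makes it strongly monotone. So its only equilibrium is $\mathbf 1$, which has $A'=T$. This proves (∗).

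By homogeneity, the vector $q$ in (∗) may be taken arbitrarily small. We obtain affine fields $H_k(z)=(M'_k-M)z+q_k$ tending to zero. If $\bar F$ is affine, adding $H_k$ leaves no solution in a fixed neighborhood of $\bar x$, by (L). So (d) and (a) fail. If $\bar x$ is strict, then $0$ is the only equilibrium of $Mz$, and Lemma 4.4 with (L) shows that (a) fails. □

**Corollary 4.8** *An ESS of a matrix game is essential in Selten's sense if and only if (c) holds. If the payoff matrix is symmetric, this is the case if and only if $M$ has no flat set.*

*Proof* Selten's condition follows from (b) and implies (d). A symmetric payoff matrix gives a symmetric $M$. If $M$ has no flat set, Lemma 2.3(ii) gives (c). If it has one, (∗) holds and (d) fails. □

**Example 4.9** (A unique strict solution need not be essential) Let $m=2$ and $\bar F(x)=(x_1+3x_2,\,x_2)$. The only solution is $0$, and it is strict. For $q=(-4,-1)$, the only equilibrium of $Mz+q$ is $(1,1)$. Its position is not weak, because $d_1^2+3d_1d_2+d_2^2$ is indefinite. Thus $S$ is usc and closed in every family, but it is not lsc in every family.

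**Example 4.10** (The hypotheses of Theorems 4.5 and 4.7 cannot simply be dropped) Let $m=1$, $\bar F(x)=(x-\frac12)^3$ and $\bar x=\frac12$. Every nearby field changes sign from negative to positive near $\bar x$, so it has a zero there with nonnegative derivative. Hence $\bar x$ is essential, although $M=R=0$ and no position is strict.

## 5 The complexity of lower semicontinuity

We first show that the alternation in Definition 4.1 is needed when the constraints depend on the decision variable.

**Theorem 5.1** *Deciding whether a given nondegenerate solution of a problem with affine data is essential is PSPACE-complete. Hardness holds even if $\bar F$ is the gradient of a quadratic form, the solution is unique, and $S$ is usc and closed in every family.*

*Proof* The positions of the equilibria of $Mz+q$ depend only on the signs of finitely many linear forms in $q$, each of polynomial size. By (F1), Definition 4.1 may be restricted to vectors $q$ of polynomial size. The recursion has depth at most $m$ and uses only submatrices of $M$ and $R$. Theorem 4.5, (F2) and (F3) give membership in PSPACE.

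For hardness, consider $\forall b_1\exists a_1\cdots\forall b_n\exists a_n\,\varphi$, where $\varphi$ has clauses $1,\dots,k$.

*Step 1: construction.* The indices are triples $(j,b,i)$ with $1\le j\le n+1$ and $i\in\mathbb Z/4$. Here $b\in\{0,1\}$ if $j\le n$, and $b\in\{1,\dots,k\}$ if $j=n+1$. Indices with the same $j$ form a *block*, and those with the same $(j,b)$ form a *cycle*. The *successor* of $(j,b,i)$ is $(j,b,i+1)$.

A *pair* is a set $\{(j,b,a),(j,b,a+2)\}$ with $a\in\{0,1\}$. For $j\le n$ it represents the assignment $(b_j,a_j)=(b,a)$. Two distinct indices of one block *clash* if they do not form a pair.

The nonzero entries of $M$ are as follows.

- In row $(j,b,i+s)$ and column $(j,b,i)$, the entry is $1,1,2,3$ for $s=0,1,2,3$.
- Between different cycles of one block, the entries are $13$.
- In row $(j,b,i)$ with $i\in\{0,1\}$ and column $(j+1,b',0)$, the entry is $1$.

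The nonzero entries of the symmetric matrix $R$ are as follows.

- The diagonal entries are $1$ in blocks $1,\dots,n$, and $16n-1$ in block $n+1$.
- Between clashing indices, the entry is $16n$.
- Between $(j,b,i)$ with $j\le n$ and $(n+1,b',i')$, the entry is $2$ if the assignment $(b_j,a_j)=(b,i\bmod2)$ makes no literal of clause $b'$ true.

The principal minors of $M$ within a cycle are $1,-2,-3,11,-35$. Since $M$ is block triangular, all its principal minors are nonzero modulo $13$. All principal minors of $R$ are odd. Put

$$\bar F(x)=Rx,\qquad\bar c(x)=x-M^{-1}Rx,\qquad\bar x=0.$$

Then $A_0=\emptyset$, the set $B_0$ contains all indices, and the local matrices are $M$ and $R$. Both are nonnegative with positive diagonal. So $0$ is a nondegenerate strict solution. It is the only point with $f_1\ge0$, because $\langle Mz,0-z\rangle<0$ for $z\in\Delta\setminus\{0\}$. Hence Theorem 3.1(c) holds.

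Write $Q(d)=\langle Rd,d\rangle$. If $i$ and $i'$ clash, then $Q(e_i-e_{i'})<0$. Let $T$ be a set without clashes. It has $s\le2$ indices in block $n+1$, and these are coupled in $R$ to the same $\nu\le2n$ other indices of $T$. The Schur complement on these $s$ indices is $(16n-1)\mathrm{Id}-4\nu J$. So $R_T$ is positive definite unless $s=2$ and $\nu=2n$.

In this exceptional case we call $T$ *falsifying*. It consists of $n$ pairs representing an assignment and one pair of a clause that the assignment falsifies. The vector equal to $-4$ on the first $n$ pairs and to $1$ on the last has $Q=-2$.

*Step 2: if the formula is false, the initial position is unsafe.* Consider positions in which $A$ consists of one pair from each of blocks $1,\dots,j$, the set $B$ consists of all later blocks, and the formula remaining after this partial assignment is false. We show by downward induction on $j\le n$ that they are unsafe. For $j=n$, the vector just described shows that the position is not weak.

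For $j<n$, choose a value $b$ of $b_{j+1}$ that leaves a false formula for both values of $a_{j+1}$. Let $q=-1$ on the cycle $(j+1,b)$, let $q=1$ on the other cycle of that block, and let $q=0$ elsewhere. Working down from block $n+1$, every equilibrium vanishes on the blocks after $j+1$, and these blocks remain tied. In block $j+1$, its support is a nonempty subset of the chosen cycle. There are three cases.

- If the support contains a clash, the position is not weak.
- If the support is one index $i$, then $z_i=1$ and its successor $i'$ is tied. The direction $e_{i'}-e_i$ shows that the position is not weak.
- If the support is a pair, both coordinates equal $1/3$ and no index of the block is tied. The position is unsafe by induction.

*Step 3: if the formula is true, the initial position is safe.* We consider positions in which every block has one of three types:

- *open*: it does not meet $A$;
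- *assigned*: it meets $A$ in a pair and does not meet $B$;
- *stopped*: it meets $A$ in one index and does not meet $B$.

A block is *dead* if its intersection with $A\cup B$ contains no pair. Such a position is *good* if some block is dead. It is also good if, for some $0\le j\le n+1$, blocks $1,\dots,j$ are assigned, the later blocks are open, and the remaining formula is true. The initial position is good.

We first show that good positions are strict. Let $d\ne0$ lie in the cone. If two indices of its support clash, both belong to $B$. Since $Q$ is concave along $e_i-e_{i'}$, we can move all their mass to one of them without increasing $Q$. So we may assume that the support has no clash. Then $Q(d)>0$ unless the support is falsifying.

A falsifying support is impossible if a block is dead or if $j\ge n$. If $j<n$, then $d\ge0$ on blocks $n$ and $n+1$. Deleting the coordinates in block $n$ therefore does not increase $Q$, and it leaves a nonzero vector whose support is not falsifying. So $Q(d)>0$ in every case.

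Next, given a good position and any $q$, we find an equilibrium with good position. We solve for the blocks in the order $n+1,\dots,1$. On an assigned or stopped block we solve a nonsingular linear system, and the type is unchanged.

On an open block that meets $B$, let $-w$ be the sum of $q$ and the contribution of the following block, restricted to the indices in $B$. Let $\tau=\max_iw_i$, and let $W$ be the set of maximizers.

- If $\tau\le0$, take $z=0$ on the block. The indices that remain tied lie in $W$.
- If $\tau>0$ and $W$ contains no whole cycle, choose $i\in W$ whose successor is not in $W$, and take $z=\tau e_i$. The block becomes stopped.
- If $\tau>0$ and $W$ contains a cycle, take $z=\tau/3$ on either pair of that cycle. The block becomes assigned.

Dead blocks stay dead, and an open block becomes dead whenever $W$ contains no pair. So it remains to treat good positions of the second kind.

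Suppose that a block $j'\ge j+2$ becomes assigned. The two choices of pair give two vectors $w$ on the open block $j'-1$. They differ by a nonzero constant on the indices with $i\in\{0,1\}$, and they agree on those with $i\in\{2,3\}$. If $W$ contains a pair, then $w$ has the same maximum on these two groups. This cannot hold for both choices. So one choice makes block $j'-1$ dead.

Otherwise only block $j+1$ can become assigned. If it does, we choose its pair so that the remaining formula stays true. In all cases the new position is good. By induction on $|B|$, all good positions are safe. Theorem 4.5 completes the proof. □

**Example 5.2** (The assumption $\bar c=0$ in Theorem 4.7 is needed) Apply this construction to a false formula with $n\ge2$. For any $q$, one round of the procedure in Step 3 leads from the initial position to a position with a dead block or with $j\le1<n$. The proof that such positions are strict did not use the truth of the formula. So $\bar x$ survives all small constant perturbations as a strict solution, but it is not essential.

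We turn to matrix games. Fix a formula $\forall b\,\exists a\,\forall\xi\,\neg\varphi(b,a,\xi)$, where $\varphi$ has $k\ge2$ clauses. Let $r\ge1$ be the number of *outer* variables, namely those in $b$ and $a$. From now on $A_0=\emptyset$, $R=M$, and we write $w=-q$.

Let $\Gamma$ be the graph whose vertices are the occurrences of literals in $\varphi$. Two occurrences are adjacent if they lie in different clauses and are not complementary. For an assignment $\sigma$ of the outer variables, let $\Gamma_\sigma$ consist of the occurrences that $\sigma$ does not falsify. Then $\varphi(\sigma,\cdot)$ is satisfiable exactly when $\Gamma_\sigma$ contains a $k$-clique.

The *core* consists of an index $h$, the $2r$ literals of the outer variables, and the vertices of $\Gamma$. Define a symmetric matrix $N$ on the core. On $\Gamma$ it is the matrix of Lemma 2.4. For an outer literal $g$, put $N_{gg}=1$, and put $N_{gg'}=N_{g'g}=2$ if $g'$ is the opposite literal or an occurrence of the opposite literal. All other entries are zero. On the core put

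$$M=J+\varepsilon N,\qquad\varepsilon=\frac1{40k},\qquad\delta=\frac1{6r}.$$

For an assignment $b$, let $w^b=\mathbf 1+\varepsilon\delta\eta$. Here $\eta=0$ on $h$ and on $\Gamma$. On the positive literal of a variable $b_i$, the value of $\eta$ is $3b_i$. On the other outer literals, $\eta=1$.

The core entries of $M$ lie in $[0.9,1.1]$. The vectors $w^b$ form a product $\prod_gW_g$ of sets $W_g\subset[1,1.1]$ with at most two elements each.

**Lemma 5.3** *On the core, the following hold.*

- *(i) All principal minors of $M$ are nonzero.*
- *(ii) If $\varphi(b,a,\cdot)$ is unsatisfiable for some $a$, then $Mz-w^b$ has an equilibrium with strict position such that $z_h\ge\frac12$ and $z_g\ge\delta$ for some outer literal $g$.*
- *(iii) Otherwise no equilibrium of $Mz-w^b$ with $z_h>0$ has a weak position.*

*Proof* (i) Away from $h$, both $N$ and $40kJ+N$ are congruent to $\mathrm{Id}$ modulo $2$. This settles the sets $T$ with $h\notin T$. If $h\in T$, then $\det M_T=\det(\varepsilon N_{T\setminus\{h\}})\ne0$.

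An equilibrium with $z_h>0$ has $\sum_gz_g=1$. On this hyperplane,

$$Mz-w^b=\varepsilon(Nz-\delta\eta).$$

For $\sigma=(b,a)$, define $z^\sigma$ by giving each true outer literal $g$ the mass $\delta\eta_g$ and giving $h$ the rest of a unit mass. Then $z^\sigma_h\ge\frac12$, and $z^\sigma$ is an equilibrium whose tied set is $\Gamma_\sigma$. On the cone of its position,

$$\langle Md,d\rangle=\Bigl(\sum_gd_g\Bigr)^2+\varepsilon\sum_{g\text{ true}}d_g^2+\varepsilon\langle Nd_\Gamma,d_\Gamma\rangle.$$

The coordinate $d_h$ is free. By Lemma 2.4, the position is strict if $\Gamma_\sigma$ has no $k$-clique, and it is not weak otherwise. This proves (ii).

For (iii), let $z$ be an equilibrium with $z_h>0$, weak position and support $T$. By (i), $M_T$ is positive definite, and hence so is $N_{T\setminus\{h\}}$. Complementarity on $\Gamma$ gives $\langle Nz_\Gamma,z_\Gamma\rangle\le0$, so $z_\Gamma=0$.

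Definiteness allows at most one literal of each outer variable in $T$, and the equilibrium inequalities require at least one. This literal $g$ has mass $\delta\eta_g>0$, and its opposite $g'$ satisfies $\eta_{g'}\le2\eta_g$. Therefore $z=z^\sigma$ for some $\sigma=(b,a)$. But $\Gamma_\sigma$ has a $k$-clique, a contradiction. □

Condition (c) of Theorem 4.7 quantifies over all $w$. We now add indices that supply a strict equilibrium unless the core part of $w$ is a multiple of some $w^b$.

Number the core indices $1,\dots,n$, with $h=1$. Add a *guard* $p_g$ for each core index $g$, and guards $u_{g\theta},v_{g\theta},l_{g\theta}$ for each $\theta\in W_g$. Their *successors* are given by

$$p_g\to u_{g\theta}\to v_{g\theta}\to l_{g\theta}\to p_{g+1},\qquad p_{n+1}=p_1.$$

For each $(g,\theta)$, put $\rho=\theta^2/M_{gg}<2$ and $\mu=\theta/(4M_{gg})<\frac12$. Omitting the subscripts $g\theta$, define

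$$\begin{gathered}
M_{p_gp_g}=M_{vv}=1,\qquad M_{uu}=M_{up_g}=144\rho,\qquad M_{ll}=M_{lv}=\rho,\\
M_{ug}=M_{gu}=\theta,\qquad M_{lg}=M_{gl}=\theta/2,\\
M_{vu}=1,\qquad M_{vg}=M_{gg}/\theta,\qquad M_{p_{g+1}l}=\tfrac32-\mu,\qquad M_{p_{g+1}g}=\tfrac14.
\end{gathered}$$

Also put $M_{p_1g}=\frac14$ for every core index $g\ne h$. Every other entry in the row or column of a guard equals $\beta=10^4r$. All entries of $M$ are positive.

The *cell* of a guard of type $p$ or $v$ is that guard alone. The cell of $u_{g\theta}$ or $l_{g\theta}$ is the guard together with $g$. The matrix $M$ is positive definite on each cell. If $i$ lies outside the cell of a guard $e$, then $M_{ie}$ or $M_{ei}$ equals $\beta$. So the quadratic form is negative on the difference of the two coordinate vectors. In particular:

> **(C)** A set on which $M$ is positive semidefinite lies in the core or in one cell.

**Lemma 5.4** *Let $\max_iw_i=1$. Then $Mz-w$ has an equilibrium with strict position, or the core part of $w$ equals $\tau w^b$ for some $b$ and some $\tau\ge1/1152$.*

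*Proof* Assume that no equilibrium has a strict position. The *level* of a guard $e$ is $\tau_e=w_e/M_{ee}$. Call $e$ *ready* if

- $\tau_e\ge1/1152$;
- $w_g\le72\tau_e$ for all core indices $g$;
- $w_g\le\theta\tau_e$ in case $e$ is $v_{g\theta}$ or $l_{g\theta}$.

*Step 1: there is a ready guard.* A guard of type $p$ or $v$ with $w_e=1$ is ready. If there is none, the maximum of $w$ is attained in the set $H$ consisting of the core and the guards of types $u$ and $l$.

The matrix $M_H$ is symmetric. By (C) and Lemma 5.3(i), it has no flat set. Let $z$ minimize $\frac12\langle Mz,z\rangle-\langle w,z\rangle$ on $\mathbb R^H_+$, and put $Z=\sum_iz_i$. By Lemma 2.3(ii), $z$ is an equilibrium on $H$ with strict position. By (C), all entries of $M$ on its support are at most $288$.

The minimum value is $-\frac12\langle Mz,z\rangle$. Comparing it with the minimum on a coordinate axis gives

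$$w_i^2/M_{ii}\le\langle Mz,z\rangle\le288Z^2\qquad(i\in H,\ w_i>0).$$

Hence $Z\ge1/288$, and $w_g\le18Z$ on the core.

By our assumption, some guard $e$ of type $p$ or $v$ has $\tau_e\ge(Mz)_e\ge Z/4$. This gives the first two requirements. If $e=v_{g\theta}$, then $\theta M_{ei}\ge M_{gi}$ for all $i\in H$, so $\theta\tau_e\ge(Mz)_g\ge w_g$. Thus $e$ is ready.

*Step 2: a ready guard $e$ has a ready successor of at least the same level.* Put $\tau=\tau_e$. Let $z$ be the unique equilibrium of the problem restricted to the cell of $e$. We claim that

$$z_e\ge\tau/2,\qquad(Mz)_s/M_{ss}\ge\tau\quad\text{for each successor }s.\tag{5.1}$$

For types $p$ and $v$ we have $z_e=\tau$, and the second inequality is an equality. For the other types put $y=M_{gg}z_g/\theta$ and $\omega=w_g/\theta$.

If $e=u_{g\theta}$, the components of the field at $g$ and $e$ are

$$\theta(z_e+y-\omega)\quad\text{and}\quad\rho(144z_e+y-144\tau).$$

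So $y\le\max(\omega,0)\le72\tau$ and $z_e=\tau-y/144\ge\tau/2$. Moreover,

$$(Mz)_v=z_e+y\ge\max(\tau,\omega).\tag{5.2}$$

If $e=l_{g\theta}$, these components are

$$\theta(z_e/2+y-\omega)\quad\text{and}\quad\rho(z_e+y/2-\tau).$$

Since $\omega\le\tau$, we get $y=\frac43\max(\omega-\tau/2,0)\le\frac23\tau$ and $z_e=\tau-y/2$. Therefore

$$(Mz)_{p_{g+1}}=\tau+(\tfrac12-\mu)(\tau-\tfrac32y)\ge\tau,\quad\text{with equality if and only if }\omega=\tau.\tag{5.3}$$

This proves (5.1).

An index $i$ that is neither in the cell nor a successor has $(Mz)_i\ge\beta\tau/2>1\ge w_i$. If every successor also had $(Mz)_s>w_s$, then $z$ would be an equilibrium with position inside the cell, and this position would be strict. So some successor has $\tau_s\ge(Mz)_s/M_{ss}$. By (5.1) and (5.2), it is ready and $\tau_s\ge\tau$.

*Step 3.* Repeating Step 2 gives an infinite path of guards with nondecreasing levels. There are finitely many guards, so the levels are eventually equal to some $\tau\ge1/1152$. After that point the path visits, for each $g$, some guard $l_{g\theta}$. By (5.3), $w_g=\theta\tau$. So the core part of $w/\tau$ lies in $\prod_gW_g$. □

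**Theorem 5.5** *For symmetric two-player games with rational payoffs, the following problems are $\Pi_3^p$-complete:*

- *(i) deciding whether a given ESS is essential in Selten's sense;*
- *(ii) deciding whether the map from payoff matrices to sets of neutrally stable strategies is lsc at a given game.*

*Hardness holds even for games whose only symmetric Nash equilibrium is a pure ESS.*

*Proof* Condition (c) of Theorem 4.7 says that for every $q$ there is a position, attained by an equilibrium of $Mz+q$, for which no direction violates strictness. Only positions $(A,B)$ with $M_A$ positive definite matter. Whether such a position is attained depends on the signs of linear forms in $q$ of polynomial size. By (F1) and (F2), all three quantifiers may range over strings of polynomial length. So (i) is in $\Pi_3^p$.

For (ii), also quantify universally over the support and the set of pure best replies of a symmetric Nash equilibrium. Linear programming checks whether these sets occur. We then require that the position is not weak or that (c) holds. This is again a $\Pi_3^p$ condition, and it is correct by Theorem 4.7(d).

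For hardness take $\bar F(x)=Mx$, with the matrix constructed above. Since $M$ is positive, $0$ is an ESS and is the only symmetric Nash equilibrium. By Theorem 4.7, it remains to show that (c) holds exactly when the formula is true.

Suppose that the formula is true. If $w\le0$, then $z=0$ is an equilibrium with strict position. Otherwise normalize $\max_iw_i=1$. By Lemma 5.4, we may assume that the core part of $w$ is $\tau w^b$ with $\tau\ge1/1152$. Let $z$ be $\tau$ times the equilibrium of Lemma 5.3(ii).

The row of $p_1$ has entry $\beta$ at $h$. The row of every other guard has at most one core entry different from $\beta$. Hence $(Mz)_e\ge\beta\tau\delta>1$ for every guard $e$. So $z$ is an equilibrium of the whole problem, with the same strict position.

Suppose that the formula is false, and choose $b$ for which no $a$ works. Let $w=w^b$ on the core. Give level $1$ to the guards $p_g$ and to the guards $u_{g\theta},v_{g\theta},l_{g\theta}$ with $\theta=w^b_g$. Put $w_e=-1$ for the remaining guards. Assume that $z$ is an equilibrium with weak position.

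If $z_e>0$ for a guard $e$, then $e$ has level $1$. By (C), $z$ is the equilibrium of its cell. The formulas of Step 2 in Lemma 5.4 apply with $\omega=\tau=1$, where $y=0$ for type $u$. They show that the successor $s$ of level $1$ is tied. Increasing $z_s$ and decreasing $z_e$ by the same amount gives a direction on which the form is negative, a contradiction.

So $z$ is supported in the core, and $z_h=0$ by Lemma 5.3(iii). The equilibrium equations give $\sum_gz_g\le1.1/0.9$. Therefore $(Mz)_{p_1}=\frac14\sum_gz_g<1=w_{p_1}$, which is again a contradiction. Hence (c) fails. □

**Remark 5.6** Stability is often studied under the assumption that all nearby problems are solvable, as in [5]. Deciding whether a given solution is essential remains equally hard under this assumption. In either construction, add one coordinate with $\bar F_{m+1}(x)=1-2x_{m+1}$ and $\bar c_{m+1}=0$. The local problem at $0$ is unchanged. The new vertex is a solution with $I=\emptyset$, so it persists in every family.

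## 6 Conclusion

For the problems considered here, upper semicontinuity and closedness in every family are decided by a second-order condition on one face at each solution of the first criterion. Lower semicontinuity at a nondegenerate solution is decided by a finite game, and it is PSPACE-complete for affine data. For matrix games it is decided by strict solvability under constant perturbations, and it is $\Pi_3^p$-complete. Two cases are not characterized here: degenerate solutions with moving constraints, and nonstrict solutions of nonlinear problems. Example 4.10 shows that higher-order terms matter in the second case.
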